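\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hh}{\mathrm{H}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}

\title{Subtraction Breaks the $\sqrt n$ Barrier for Planar Range Searching:\\
Group-Model Schemes for Integer Points of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In triangle range searching, we store some sums of the weights of $n$ points in the plane, so that the total weight in any triangle can be assembled from few of them. With linear storage, partition trees use $O(\sqrt n)$ sums per query, and Chazelle proved in 1989 that this is optimal when sums may only be added. We show that subtraction gives a polynomial improvement. For every set of $n$ points with integer coordinates of polynomial size, we store the weights and $O(n^{1-\eps})$ integer combinations of them, and write the weight of every triangle as an integer combination of $O(n^{1/2-\eps})$ stored values. Here $\eps>0$ depends only on the exponent in the bound on the coordinates. For the same point sets, we improve the classical query bound $n/\sqrt m$ by a polynomial factor for every storage bound $m$ with $n\le m\le n^{2-\Omega(1)}$.

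These results are in the static group model, which counts the stored values that a query combines and does not charge for finding them. They do not give a faster RAM algorithm.

Our starting point is the data structure of Alman and Vassilevska Williams, which prunes a recursive algebraic algorithm so that one output can be read from a table much smaller than the set of all outputs. A pruned Fourier transform does the same for halfplanes when the points resemble a grid. Our main technical result is that every other configuration can be compressed combinatorially. We prove this using entropy inequalities and the discretized Furstenberg set theorem of Orponen and Shmerkin.
\end{abstract}

\section{Introduction}\label{sec:intro}

Range searching is one of the oldest problems in computational geometry. We are given a set $P$ of $n$ points in the plane, each with a weight $w(p)$, and we want to prepare for queries that ask for the total weight in a triangle. (By a \emph{triangle} we mean any intersection of three closed halfplanes, so halfplanes and slabs are included.) The known bounds have had the same exponents for more than thirty years; see the survey~\cite{Aga17}.

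\begin{itemize}
\item \textbf{Upper bounds.} A line of work on partition trees~\cite{Wil82,HW87,CW89,Mat93,Cha12} led to linear storage and $O(\sqrt n)$ operations per query. With storage $m$, where $n\le m\le n^2$, a query takes $\tilde O(n/\sqrt m)$ operations.
\item \textbf{Lower bounds without subtraction.} In the semigroup model, where stored sums may only be added, Chazelle~\cite{Cha89} proved that a query needs $\Omega(n/\sqrt m)$ of them. This holds even if the query is told for free which sums to use.
\item \textbf{Lower bounds with subtraction.} In the group model, no matching bound has been proved. Weaker bounds are known for offline and dynamic versions of the problem~\cite{Cha98,Lar14}, and strong bounds for static linear data structures would imply new rigid matrices~\cite{DGW19}.
\end{itemize}

Subtraction is known to save logarithmic factors in range searching. To our knowledge, it has been open whether it can improve the exponents above.

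Recently, Alman and Vassilevska Williams~\cite{AV26} showed how much cancellation can do for a different data structure problem. They preprocess two thin matrices, storing polynomially fewer numbers than their product has entries, so that each entry is a short combination of stored numbers and products of stored numbers. Their method prunes a recursive algorithm: the parts of the recursion that many outputs share are added up in advance, and a query visits the few parts that remain. This refutes the $3$SUM and APSP hypotheses, and it has since been extended to thicker products~\cite{ANV26}. They ask what such ideas can do for geometric problems about points and lines, which their reductions do not reach. In this paper, we show that pruning beats the partition tree.

\begin{definition}\label{def:scheme}
An \defn{$(m,t)$-scheme} for a family of linear forms in some variables is a list of at most $m$ integer linear forms in these variables, the \defn{stored values}, such that each member of the family is an integer combination of at most $t$ stored values and variables. We call $m$ the \defn{storage} and $t$ the \defn{query cost}.
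\end{definition}

For us, the variables are the weights $w(p)$, and the family consists of the \defn{triangle sums} $\sum_{p\in P\cap T}w(p)$, one for each triangle $T$. The variables themselves are not counted in $m$. Since the coefficients are integers, a scheme works for weights in any abelian group.

\begin{theorem}\label{thm:main}
For every $\nu\ge1$ there is an $\eps>0$ such that the following holds. For every set of $n$ points in the plane with integer coordinates of absolute value at most $n^\nu$, the triangle sums have an $\big(O(n^{1-\eps}),\,O(n^{1/2-\eps})\big)$-scheme.
\end{theorem}

\begin{theorem}\label{thm:tradeoff}
For every $\nu\ge1$ and $\delta>0$ there is an $\eps>0$ such that, for the same point sets and every $m$ with $n\le m\le n^{2-\delta}$, the triangle sums have an $\big(O(m),\,O((n/\sqrt m)^{1-\eps})\big)$-scheme.
\end{theorem}

Nothing is assumed about how the points are distributed. All coefficients in our schemes have absolute value $n^{O(1)}$, so a query can be carried out with $O(\log n)$ additions and subtractions per term.

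Chazelle's lower bound holds for a typical set of $n$ random points in the unit square. With high probability, every three such points span area at least $n^{-4}$. They can then be rounded to a grid of polynomial size without changing the orientation of any triple, and hence without changing the triangle sums. Thus Theorems~\ref{thm:main} and~\ref{thm:tradeoff} separate the group model from the semigroup model by a polynomial factor, in the worst case over integer points of polynomial size.

\subsection{The two ingredients}\label{sec:ingredients}

\paragraph{Grids.}
Suppose first that the points are spread evenly over the unit square, and let $h$ be a small power of $n$. If we round the slope and intercept of a query line to multiples of $1/(h\sqrt n)$, then typically only about $\sqrt n/h$ points change sides, and we can correct for them one by one. The table of answers for the rounded lines, however, has $h^2n$ entries. This is the classical trade-off.

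The map $(x,y)\mapsto(x,y+x^2/2)$ turns all lines into translates of a single parabola. The table is therefore a convolution, and we compress it with the following theorem. Recall that a matrix is \emph{Hankel} if its $(j,k)$ entry depends only on $j+k$.

\begin{theorem}\label{thm:hankel}
There is an absolute constant $c>0$ such that, for every $U\times U$ Hankel matrix $K$ with entries in $\{0,1\}$, the coordinates of $Kw$ have an $\big(O(U^{1-c}),\,O(U^{0.1})\big)$-scheme, with coefficients of absolute value $U^{O(1)}$.
\end{theorem}

\paragraph{Everything else.}
A general point set need not resemble a grid at any scale or in any affine frame. The rounding must then be much finer, and the convolution is far too large. For such sets we use a combinatorial device, which stores a group of points together if many queries need the group. The main work of this paper is to show that one of the two devices always applies (Theorem~\ref{thm:cover}).

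Roughly speaking, if no group is popular, then the points and the queries contain an approximate projective plane: about $n$ points and $n$ lines, with about $\sqrt n$ points close to each line. The real projective plane has no finite subplane. A robust form of this fact, which goes back to the discretized ring theorem~\cite{KT01,Bou03}, implies that an approximate subplane must be a grid. The form we use is due to Orponen and Shmerkin~\cite{OS23}.

\subsection{Related work and scope}

\paragraph{Non-rigidity.}
Theorem~\ref{thm:hankel} says in particular that Hankel matrices are not rigid. Non-rigidity was proved for Hadamard matrices by Alman and Williams~\cite{AW17}, for Fourier and Toeplitz matrices by Dvir and Liu~\cite{DL20}, with a subpolynomial saving in rank, and for Kronecker products by Alman~\cite{Alm21} and Kivva~\cite{Kiv21}. Following~\cite{AV26}, polynomial savings for convolution problems have been obtained by related methods~\cite{CIMY26,Ham26}. Our proof of Theorem~\ref{thm:hankel} uses the methods of~\cite{DL20,Alm21}, and we do not regard it as the main contribution. We give it in full because we need integer coefficients, and because a query must read only a few of the stored values.

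\paragraph{What we do not prove.}
Which values a query combines, and with which coefficients, depends on the points and the triangle but not on the weights. As in the semigroup model, we do not charge for determining this, nor for computing the stored values. We do not know how to do either quickly, so we obtain no faster algorithm for range counting or for Hopcroft's problem. Our proof needs the bound on the coordinates, and it does not give an explicit $\eps$.

\paragraph{Organization.}
Section~\ref{sec:hankel} proves Theorem~\ref{thm:hankel}. Section~\ref{sec:reduction} reduces halfplane queries to stabbing short segments. Section~\ref{sec:scheme} gives the scheme for the stabbing problem, and Section~\ref{sec:cover} proves the geometric theorem behind its analysis. Section~\ref{sec:triangles} derives Theorems~\ref{thm:main} and~\ref{thm:tradeoff}, and Section~\ref{sec:conclusion} lists open problems.

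\section{Reading one coordinate of a convolution from a small table}\label{sec:hankel}

In this section we prove Theorem~\ref{thm:hankel}. No geometry is involved.

\paragraph{Technique overview.}
We write the indices in a large constant base. This embeds $K$ in a convolution over a group $\Z_q^\ell$, at a loss of a factor of at most $3$ per digit. We take $q$ to be a product of many primes, and factor the Fourier transform of this group into a constant number of layers. In a layer, every input affects only outputs of at least its own weight, for a suitable notion of weight. We store the few inputs of low weight and the few outputs of high weight, and what remains is sparse. With enough primes, this saves more per digit than the embedding loses.

\subsection{Pruning one layer}

We work over a commutative ring. An \defn{$(s,t,m)$-decomposition} of a matrix $M$ is an identity $M=S+AB$ in which $S$ has at most $s$ nonzero entries per row, $A$ has at most $t$ nonzero entries per row, and $B$ has at most $m$ rows. Over $\Z$, it gives an $(m,s+t)$-scheme for $Mw$, whose stored values are $Bw$. Decompositions pass to submatrices, and they survive multiplication by diagonal matrices. They also multiply: if $M'=S'+A'B'$ is an $(s',t',m')$-decomposition, then
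\begin{equation}\label{eq:product}
MM'=SS'+(SA')B'+A(BM')
\end{equation}
is an $(ss',\,st'+t,\,m+m')$-decomposition.

We call a square matrix a \defn{step} if its diagonal entries are $1$ and its indices can be colored $0$ and $1$ so that every nonzero off-diagonal entry has a row of color $1$ and a column of color $0$.

\begin{lemma}\label{lem:steps}
A triangular matrix of order at most $2^d$ with $1$s on its diagonal is a product of $d$ steps.
\end{lemma}

\begin{proof}
By transposition, we may assume that it is lower triangular. Splitting the indices by their top bit,
\[
\begin{pmatrix}T_0&0\\X&T_1\end{pmatrix}
=\begin{pmatrix}I&0\\XT_0^{-1}&I\end{pmatrix}\begin{pmatrix}T_0&0\\0&T_1\end{pmatrix}.
\]
The first factor is a step. We then factor $T_0$ and $T_1$ simultaneously, using the next bit as the color, and so on.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $E$ be a Kronecker product of $k$ steps, each of order at most $2N$, let $V$ be the order of $E$, and let $0<\eta<\frac14$. Then $E$ has an $\big((eN/\eta)^{2\eta k},\,V,\,2Ve^{-2\eta^2k}\big)$-decomposition.
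\end{lemma}

\begin{proof}
An index of $E$ is a string of length $k$. Its \emph{weight} is the number of its positions of color $1$. Let $\mu$ be the average weight. Call a row \emph{heavy} if its weight exceeds $\mu+\eta k$, and a column \emph{light} if its weight is below $\mu-\eta k$. By Hoeffding's inequality, there are at most $Ve^{-2\eta^2k}$ of each. We store $(Ew)[u]$ for every heavy row $u$, and $w[v]$ for every light column $v$.

A heavy row is then one stored value. Any other row $u$ uses at most $V$ stored values, together with its nonzero entries in columns $v$ that are not light. If $E[u,v]\ne0$, then wherever $u$ and $v$ differ, $u$ has color $1$ and $v$ has color $0$. So they differ in at most $2\eta k$ positions, and the number of such $v$ is at most $\sum_{j\le2\eta k}\binom kj(2N)^j\le(eN/\eta)^{2\eta k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hankel}}

\emph{The parameters.} For a constant $N$, let $d:=\lceil\log_2(2N)\rceil$ and $\eta:=1/(640d)$, and let $r$ be half the number of primes in $(N,2N]$, rounded down. Since $r=\Omega(N/\log N)$, we can fix $N$ so large that
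\begin{equation}\label{eq:params}
eN/\eta\le N^2\qquad\text{and}\qquad e^{-\eta^2r/20}\le\tfrac16 .
\end{equation}
Let $q$ be the product of $r$ of these primes, and let $b:=(q-1)/2$. Let $\ell$ be the least positive multiple of $40$ with $b^\ell\ge U$, so that $b^\ell=O(U)$. Let $G:=\Z_q^\ell$. Since $q\le3b\le b^2$, we have $|G|\le(3b)^\ell=O(U^2)$.

\emph{The embedding.} Map an index in $\{0,\dots,U-1\}$ to its vector of digits in base $b$, viewed in $G$. Two digits sum to less than $q$, so the sum of two images determines the sum of the two indices. Hence $K$ is a submatrix of a matrix $(\psi(u+v))_{u,v\in G}$ with entries in $\{0,1\}$. By Fourier inversion, this matrix is $F\Lambda F$, where $F$ is the Fourier matrix of $G$ and $\Lambda$ is diagonal. All entries lie in the ring $\Z[\zeta,1/q]$, where $\zeta$ is a primitive $q$-th root of unity.

\emph{The layers.} By the Chinese remainder theorem, $F$ is a Kronecker product of $r\ell$ matrices $F_p=(\zeta_p^{uv})_{0\le u,v<p}$, with $\ell$ copies for each prime $p$ dividing $q$. The leading principal minors of $F_p$ are Vandermonde determinants. Their factors $\zeta_p^u-\zeta_p^v$ divide $p$, so they are units in our ring. Thus $F_p$ is the product of a lower triangular, a diagonal, and an upper triangular matrix, where the two triangular matrices have $1$s on their diagonals. By Lemma~\ref{lem:steps}, it is a product of $2d$ steps and a diagonal matrix.

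Split the $r\ell$ factors into $40$ identical groups. A group has $k:=r\ell/40$ factors and order $V:=|G|^{1/40}\ge N^k$. Then $F\Lambda F$ is a product of diagonal matrices and $160d$ \emph{layers}, where a layer acts as a Kronecker product of $k$ steps on one group, and as the identity on the others. Lemma~\ref{lem:layer} decomposes each layer, with the third parameter multiplied by $|G|/V$. By~\eqref{eq:product} and~\eqref{eq:params}, $K$ has an $(s,t,m)$-decomposition with
\[
s\le(eN/\eta)^{320d\eta k}\le N^k\le V,\qquad t\le160d\,V^2=O(U^{0.1}),\qquad
m\le320d\,|G|\,6^{-\ell}=O\big((b/2)^\ell\big).
\]
So $m=O(U^{1-c})$ for $c=1/\log_2b$.

\emph{Integer coefficients.} Each entry in this decomposition is a sum of $U^{O(1)}$ products of $O(\ell)$ constants from our ring. Clearing denominators gives $q^jK=S+AB$ over $\Z[\zeta]$, where $j=O(\ell)$ and all entries have coordinates of absolute value $U^{O(1)}$ in the basis $1,\zeta,\zeta^2,\dots$ of $\Z[\zeta]$. Write $B=\sum_u\zeta^uB_u$ with integer matrices $B_u$, and let $\pi$ extract the coordinate of $1$. Then
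\[
q^jK=\pi(S)+\sum_u\pi(\zeta^uA)\,B_u
\]
is a decomposition over $\Z$ with the same parameters, up to constant factors.

Finally, as in~\cite{CK91}, we repeat the construction with the product $q'$ of $r$ other primes in $(N,2N]$, and decompose $q'^{\,j'}K$. Since $q^j$ and $q'^{\,j'}$ are coprime, $K$ is an integer combination of the two multiples, with coefficients $U^{O(1)}$. Taking the smaller of the two values of $c$ proves the theorem.\qed

\section{Halfplane queries reduce to stabbing short segments}\label{sec:reduction}

It is well known that, with subtraction, a halfplane query only needs the edges of a spanning path that its boundary crosses. In this section we normalize these edges, so that all of them have length about $1$ as seen from the query lines.

We identify a nonvertical line $\ell$ with the function $x\mapsto\ell(x)$. \emph{Distances between points and lines are always vertical.} Let $\chi_\ell(z)$ be $1$ if the point $z$ is strictly below $\ell$, and $0$ otherwise. Throughout, $\eps\le0.1$ is a positive constant, $n$ is sufficiently large, and
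\[
h:=n^{\eps}.
\]

\begin{definition}[Stabbing instance]\label{def:stab}
A \defn{stabbing instance} with parameters $(n,C,\eps)$ consists of at most $2n$ \defn{items} and a set $\cL$ of $O(n^2)$ lines with slopes in $[0,1)$. Item $i$ has a variable $W_i$ and two \defn{endpoints} $z_i,z_i'$ with $\|z_i-z_i'\|_\infty\le1$. We call $z_i=(x_i,y_i)$ its \defn{anchor}, and we require $x_i\in[0,n^C)$. For every $\ell\in\cL$:
\begin{enumerate}[label=(S\arabic*),nosep]
\item only $O(\sqrt n)$ items have their anchor within distance $4$ of $\ell$, and
\item only $O(\sqrt n/h)$ items have an endpoint within distance $1/h$ of $\ell$.
\end{enumerate}
The queries are the forms $f(\ell):=\sum_ig_\ell(i)W_i$ for $\ell\in\cL$, where $g_\ell(i):=\chi_\ell(z_i)-\chi_\ell(z'_i)$.
\end{definition}

A pair $(i,\ell)$ with $g_\ell(i)\ne0$ is an \defn{incidence}. In an incidence, the anchor is within distance $2$ of the line, so every line of $\cL$ has $O(\sqrt n)$ incidences.

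\begin{lemma}\label{lem:reduction}
For every $\nu\ge1$ there is a $C\ge1$ such that the following holds for every $\eps\in(0,0.1]$. Any $n$ points with integer coordinates of absolute value at most $n^\nu$ have an ordering $p_1,\dots,p_n$, with prefix sums $\Sigma_j:=w(p_1)+\dots+w(p_j)$, and $O(\log^3n)$ stabbing instances with parameters $(n,C,\eps)$, with the following property. After a suitable $\pm\Sigma_j$ is substituted for each $W_i$, every halfplane sum is a $0,\pm1$ combination of $\Sigma_n$ and at most one query from each instance.
\end{lemma}

\begin{proof}
All exponents hidden in $n^{O(1)}$ in this proof depend only on $\nu$.

\emph{The lines.} Apply $(x,y)\mapsto(Mx+y,y)$ with $M:=\lceil2n^\nu\rceil+1$, so that the points have distinct $x$-coordinates. Halfplanes split $P$ in $O(n^2)$ ways, and each split is made by a nonvertical line that avoids $P$. For each split, choose the line that maximizes the smallest distance to a point, capped at $1$. This is a linear program in three variables with integer coefficients of size $n^{O(1)}$. So we may choose a line with coefficients of absolute value $n^{O(1)}$ and distance at least $n^{-O(1)}$ from every point. We call these the \emph{query lines}. It suffices to compute the weight below each of them.

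\emph{The path.} By a theorem of Chazelle and Welzl~\cite{CW89}, the points can be ordered so that every line avoiding $P$ crosses $O(\sqrt n)$ of the \emph{edges} $p_jp_{j+1}$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{j}\chi_\ell(p_j)\,w(p_j)=\chi_\ell(p_n)\,\Sigma_n+\sum_{j<n}\big(\chi_\ell(p_j)-\chi_\ell(p_{j+1})\big)\,\Sigma_j .
\end{equation}

\emph{The classes.} Two distinct real numbers lie in a unique pair $(J,J')$ of dyadic intervals of equal length that are neither equal nor adjacent, but whose parents are equal or adjacent. If $\varphi$ is this length, then $J'=J+k\varphi$ with $k\in\{\pm2,\pm3\}$. For such a pair and a power of two $\xi$, we form a \emph{class}. It consists of the edges with slope in $J$ and horizontal length in $[\xi,2\xi)$, and the query lines with slope in $J'$.

An edge and a query line that cross are together in exactly one class. Their slopes differ by at least $n^{-O(1)}$ and at most $n^{O(1)}$, so only $O(\log^2n)$ triples $(\varphi,k,\xi)$ are needed. For a fixed triple, each edge and each line is in at most one class.

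Give every class its own copy of the plane, and apply to it the map $(x,y)\mapsto\big(x/\xi,\,(y-a_0x)/(\xi\varphi)\big)$, where $a_0$ is the left end of $J'$. This preserves which points are below which lines. Now the lines have slopes in $[0,1)$, the edges have horizontal length in $[1,2)$, and the slopes of an edge and a line differ by between $1$ and $4$. In particular, an edge has $\ell_\infty$-length at most $10$, and the signed distances of its two ends from a line $\ell$ of the class differ by at least $1$. Hence, if one end is within distance $200$ of $\ell$, then the edge crosses one of $O(1)$ generic vertical translates of $\ell$. So
\begin{equation}\label{eq:near}
\text{only $O(\sqrt n)$ edges of the class have an end within distance $200$ of $\ell$.}
\end{equation}

\emph{The items.} A line may pass very close to many ends, so to obtain (S2) we move the ends randomly, in stages. For each edge $pp'$ of the class and each $j=0,\dots,j_*$, choose a vertical vector $u_j$ whose height is uniform in $[2^{-j},2^{1-j}]$, independently. Here $j_*=O(\log n)$ is so large that adding $u_{j_*}$ moves no end across a line of the class. Then $\chi_\ell(p)-\chi_\ell(p')$ equals
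\[
\big[\chi_\ell(p+u_0)-\chi_\ell(p'+u_0)\big]
+\sum_{j=1}^{j_*}\big[\chi_\ell(p+u_j)-\chi_\ell(p+u_{j-1})\big]
-\sum_{j=1}^{j_*}\big[\chi_\ell(p'+u_j)-\chi_\ell(p'+u_{j-1})\big].
\]
Each bracket becomes an item, whose variable is the prefix sum of the edge in~\eqref{eq:parts}, with the sign of the bracket. The first item has \emph{level} $0$, and the others have level $j$.

For each level $j$, take a separate copy of the class with the items of that level, and scale both axes by $2^j/10$. The two endpoints of an item are now at $\ell_\infty$-distance at most $1$, and (S1) follows from~\eqref{eq:near}. Each endpoint is uniform on a vertical segment of length at least $1/10$, so it is within $1/h$ of a given line $\ell$ with probability $O(1/h)$. By~\eqref{eq:near}, this is possible for only $O(\sqrt n)$ edges, and different edges are independent. Since $\sqrt n/h\ge n^{0.4}$, a Chernoff bound and a union bound give (S2) for all lines, classes, and levels at once.

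\emph{The instances.} Fix $(\varphi,k,\xi)$ and $j$. Translate the copies with these parameters into one plane, so that all anchors have $x$-coordinates in $[0,n^{C})$, and so far apart vertically that no line is within distance $4$ of an endpoint from another copy. This is one stabbing instance. It has at most two items per edge, and at most one copy of each query line. The lemma follows from~\eqref{eq:parts}.
\end{proof}

\section{The scheme for stabbing instances}\label{sec:scheme}

\begin{theorem}\label{thm:stab}
For every $C\ge1$ and every sufficiently small $\eps>0$, the queries of a stabbing instance with parameters $(n,C,\eps)$ have an $\big(O(n^{1-\eps}\log n),\,O(n^{1/2-\eps})\big)$-scheme.
\end{theorem}

Let $\kappa:=\min\{c/5,1/40\}$, with $c$ from Theorem~\ref{thm:hankel}, and assume $\eps\le\kappa/8$. Let $\Delta$ be a power of two with $n^{\eps/2}\le\Delta\le n^{\eps}$, and let $R$ be the least power of $\Delta$ with $R\ge n^C$.

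\subsection{Tiles}

A \defn{shape} is a pair $(L,Y)$ of powers of $\Delta$ with $1\le Y\le L\le R$. There is a constant number of shapes. A \defn{tile} of this shape consists of three dyadic intervals: an interval $\sigma=[x_0,x_0+L)$ of $x$-coordinates, an interval of slopes of length $Y/L$, and an interval of heights of length $Y$. A line $\ell$ \defn{belongs to} the tile if its slope is in the second interval and $\ell(x_0)$ is in the third. An incidence $(i,\ell)$ belongs to the tile if $\ell$ does and $x_i\in\sigma$. Thus each incidence belongs to exactly one tile of each shape, and two lines of a tile differ by less than $2Y$ on $\sigma$.

Let $\ell_0$ be the line of the tile with the least slope and the least height at $x_0$. The \defn{local coordinates} of the tile are
\begin{equation}\label{eq:local}
u:=(x-x_0)/L,\qquad v:=(y-\ell_0(x))/Y .
\end{equation}
In these coordinates, the lines of the tile are $v=Au+B$ with $(A,B)\in[0,1)^2$.

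An \defn{estimate} for a line $\ell$ on $\sigma$ is a form $\sum_{i:\,x_i\in\sigma}\tilde g(i)W_i$ with $\tilde g(i)\in\{0,\pm1\}$, such that $\tilde g(i)=g_\ell(i)$ unless $i$ has an endpoint within distance $1/h$ of $\ell$. We call a tile \defn{thin} if $Y=1$, and \defn{moderate} if $Y\le n^{1/2+\kappa}$.

\begin{lemma}\label{lem:tiles}
Estimates on $\sigma$ for all the lines that belong to a tile can be provided
\begin{enumerate}[label=(\alph*),nosep]
\item by an $(O(h^2),1)$-scheme, if the tile is thin, and
\item by an $(O(n^{1-\kappa}),O(n^{1/4}))$-scheme, if the tile is moderate.
\end{enumerate}
\end{lemma}

\begin{proof}
The endpoints of the items with $x_i\in\sigma$ have $u\in[-1,2]$.

(a) Round $A$ and $B$ down to multiples of $1/(3h)$. This moves the line by at most $1/h$ for $u\in[-1,2]$. We store $\sum_{x_i\in\sigma}g_{\ell'}(i)W_i$ for each of the $O(h^2)$ rounded lines $\ell'$.

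(b) Discard the items with $g_\ell(i)=0$ for all lines $\ell$ of the tile. The endpoints of the remaining items have $|v|\le6$. A point $(u,v)$ is below the line $(A,B)$ if and only if
\[
Au+B-v\;=\;\tfrac12(u+A)^2-\big(v+\tfrac12u^2\big)-\big(\tfrac12A^2-B\big)
\]
is positive. Round the vectors $(u,\,v+\frac12u^2)$ and $(A,\,\frac12A^2-B)$ down to the grid $\frac1Q\Z^2$. This changes the right-hand side by $O(1/Q)$. For a suitable $Q=O(hY)$, its sign therefore changes only if $|Au+B-v|\le1/(hY)$, that is, only if the point is within $1/h$ of the line in the original coordinates. So using the rounded signs in place of $\chi_\ell$ gives an estimate.

The rounded sign depends only on the sum of the two grid vectors. Shift the grid vectors to have nonnegative integer coordinates $(k_1,k_2)$, and encode them as $k_1+Mk_2$, where $M=O(Q)$ is large enough to prevent carries. The estimates are then coordinates of $KV$. Here $K$ is a $0/1$ Hankel matrix of order $U=O(Q^2)=O(n^{1+4\kappa})$, and $V[k]$ is the sum of $\pm W_i$ over the endpoints with code $k$.

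Apply Theorem~\ref{thm:hankel} to $KV$. It stores $O(U^{1-c})=O(n^{1-\kappa})$ values, and a query reads $O(n^{0.11})$ stored values and entries of $V$. We also store the $O(n^{0.9})$ entries of $V$ that have more than $n^{0.1}$ terms, and a query adds up any other entry directly. The query cost is $O(n^{0.21})$.
\end{proof}

The identity in (b) is the chirp factorization of Bluestein~\cite{Blu70}, written geometrically.

\subsection{Selecting the tiles}

Fix a nonempty set $\cQ\subseteq\cL$ of lines, and consider only their incidences. The \defn{load} of a tile is the number of these incidences that belong to it. We \defn{select}
\begin{enumerate}[label=(T\arabic*),nosep]
\item every thin tile with load at least $n^{-1/2+3\eps}|\cQ|$ whose incidences involve at least $h$ different items, and
\item every moderate tile with load at least $n^{1/2-\kappa/2}|\cQ|$.
\end{enumerate}
An incidence is \defn{uncovered} if it belongs to no selected tile. The next theorem, which we prove in Section~\ref{sec:cover}, is the heart of the paper.

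\begin{theorem}\label{thm:cover}
For every $C\ge1$, every sufficiently small $\eps>0$, and all sufficiently large $n$, fewer than $n^{1/2-\eps}|\cQ|$ incidences are uncovered.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We build the scheme of Lemma~\ref{lem:tiles}(a) for each tile selected by (T1), and that of Lemma~\ref{lem:tiles}(b) for each tile selected by (T2).

\emph{The storage.} The loads of all tiles add up to $O(\sqrt n\,|\cQ|)$. So (T1) selects $O(n^{1-3\eps})$ tiles and (T2) selects $O(n^{\kappa/2})$ tiles. The storage is $O(h^2n^{1-3\eps}+n^{1-\kappa/2})=O(n^{1-\eps})$.

\emph{The query.} For $\ell\in\cQ$, consider the intervals $\sigma$ of the selected tiles to which $\ell$ belongs. Keep the maximal ones, with one tile for each. They are dyadic, and hence disjoint. We add up the estimates for $\ell$ on these intervals, correct the coefficients that differ from $g_\ell(i)$, and add the terms of the uncovered incidences of $\ell$. The result is $f(\ell)$.

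By (S2), there are $O(\sqrt n/h)$ corrections. Each interval that comes from (T1) has at least $h$ anchors within distance $2+2$ of $\ell$, so by (S1) there are $O(\sqrt n/h)$ such intervals. The tiles from (T2) cost $O(n^{1/4+\kappa/2})$ together. By Theorem~\ref{thm:cover}, at least half of the lines of $\cQ$ have at most $2n^{1/2-\eps}$ uncovered incidences. These lines have query cost $O(n^{1/2-\eps})$.

\emph{All lines.} Start with $\cQ=\cL$, remove the lines that have been served, and repeat. After $O(\log n)$ rounds no line is left.
\end{proof}

\section{Few incidences are uncovered}\label{sec:cover}

In this section we prove Theorem~\ref{thm:cover}. Suppose, for a contradiction, that at least $n^{1/2-\eps}|\cQ|$ incidences are uncovered.

\paragraph{Technique overview.}
We study a random uncovered incidence. Since (T1) missed it, its thin tiles have high entropy. Two points determine a line, and so this forces an approximate projective plane inside one tile (Section~\ref{sec:plane}). Since (T2) missed this tile, its height is much more than $\sqrt n$, so the $\sqrt n$ points on a line are sparse along it. We then show that the points on a line, and the lines through a point, look like fractals of one dimension $s$ with $0<s<1$, while all the points and all the lines have dimension $2s$ (Section~\ref{sec:branching}). The following theorem says that no such configuration exists.

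\subsection{Tools}

A nonempty finite set $\mathcal S$ of dyadic squares of side $\rho$ is \defn{$(s,K)$-spread} if every dyadic square of side $r\in[\rho,1]$ contains at most $Kr^s|\mathcal S|$ of them. The \defn{tube} of a square of pairs $(A,B)$ is the union of its lines $v=Au+B$.

\begin{theorem}[Orponen and Shmerkin {\cite[Theorem~1.3]{OS23}}]\label{thm:os}
For all $s\in(0,1)$ and $t\in(s,2)$ there is an $\eta>0$ such that the following holds for all sufficiently small $\rho\in2^{-\mathbb N}$. Let $\cP$ be a $(t,\rho^{-\eta})$-spread set of $\rho$-squares in $[0,1)^2$, and let $\cT$ be a set of $\rho$-squares in $[0,1)\times\mathbb R$. Suppose that for each $p\in\cP$ there is an $(s,\rho^{-\eta})$-spread subset of $\cT$ all of whose tubes meet $p$. Then $|\cT|\ge\rho^{-2s-\eta}$.
\end{theorem}

We use only the case $t=2s$. If $\eta$ works for $s$, then $\eta/2$ works for every $s'$ with $|s'-s|\le\eta/4$. So one $\eta$, and one threshold for $\rho$, work for all $s$ in a compact subinterval of $(0,1)$.

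We write $\Hh$ for entropy and $\MI$ for mutual information, \emph{with logarithms to base $n$}. We write $X\lesssim X'$ for $X\le X'+O(\eps)$, and $X\approx X'$ if also $X'\lesssim X$. In this section, the constants in $O(\eps)$ and in the exponent of $\Delta^{O(1)}$ depend only on $C$. The notation $o(1)$ refers to $n\to\infty$ with $\eps$ fixed.

All our random variables take $n^{O(1)}$ values. We say that $V$ \defn{fixes} $V'$ if, outside an event of probability $o(1)$, each value of $V$ occurs with at most $\Delta^{O(1)}$ values of $V'$. In that case $\Hh(V'\mid V)\lesssim0$. We call $V$ \defn{flat} if each of its values has probability $n^{-\Hh(V)+o(1)}$. The next lemma is standard; see~\cite{ANS+07}.

\begin{lemma}\label{lem:flat}
Given a constant number of functions on a set $\Omega$ of size $n^{O(1)}$, there is a subset of size $n^{-o(1)}|\Omega|$ such that, under the uniform distribution on it, all the functions are flat.
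\end{lemma}

\begin{proof}
Let there be $k$ functions. By the pigeonhole principle, there are numbers $m_1,\dots,m_k$ and a subset of size $|\Omega|/\Gamma$, with $\Gamma=O(\log^kn)$, each element of which lies in a fiber of the $j$-th function of size in $[m_j,2m_j)$, for every $j$. At most $|\Omega|/m_j$ fibers of the $j$-th function meet this subset. While one of them has a positive number of remaining elements that is less than $m_j/(2k\Gamma)$, delete these elements. This deletes at most $|\Omega|/(2\Gamma)$ elements. Afterward, the nonempty fibers of each function have the same size up to a factor of $4k\Gamma$.
\end{proof}

\paragraph{The random incidence.}
An incidence $(i,\ell)$ has the following \defn{basic variables}:
\begin{itemize}[nosep]
\item the item $i$ and the line $\ell$;
\item the dyadic interval $\sigma(L)$ of length $L$ that contains $x_i$;
\item the dyadic interval $\theta(\varphi)$ of length $\varphi$ that contains the slope of $\ell$;
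\item the tile $\tau(L,Y)$ of shape $(L,Y)$ to which the incidence belongs;
\item the dyadic square of side $\varphi$ that contains $z_i$ in the local coordinates of $\tau(L,Y)$.
\end{itemize}
Here $L$, $Y$, and $1/\varphi$ range over the powers of $\Delta$ in $[1,R]$, of which there are $O(1/\eps)$. Apply Lemma~\ref{lem:flat} to the uncovered incidences and all tuples of basic variables. From now on, $(i,\ell)$ is uniform in the resulting set, which has at least $n^{1/2-\eps-o(1)}|\cQ|$ elements.

We will use flatness in the following way. Let $V$ be a tuple of basic variables, and let $V'$ be one of the intervals $\sigma(L)$ or $\theta(\varphi)$.
\begin{quote}
$(\ast)$ If $\Hh(V'\mid V)\ge\eps^2/2$, then two samples of $V'$ that are independent given $V$ are neither equal nor adjacent, with probability $1-o(1)$.
\end{quote}
Indeed, every value of $V'$ has conditional probability at most $n^{-\eps^2/2+o(1)}$.

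\begin{lemma}\label{lem:unselected}
For every thin shape, $\Hh(\tau(L,1))\gtrsim\Hh(i)$. For every moderate shape, $\Hh(\tau(L,Y))>\kappa/4$.
\end{lemma}

\begin{proof}
The most likely value of a tile $\tau$ has probability at least $n^{-\Hh(\tau)}$, and it is not selected. Suppose that $\tau$ is thin and $\Hh(\tau)\le\Hh(i)-5\eps$. Since $\Hh(i)\le1+o(1)$, this tile has load at least $n^{-1/2+4\eps-o(1)}|\cQ|$. Since $i$ is flat, it involves at least $n^{5\eps-o(1)}$ items. So (T1) selects it, a contradiction. If $\tau$ is moderate and $\Hh(\tau)\le\kappa/4$, then its most likely value has load at least $n^{1/2-\eps-\kappa/4-o(1)}|\cQ|$, and (T2) selects it.
\end{proof}

\subsection{An approximate projective plane}\label{sec:plane}

\emph{Choosing the length.} Let $m(L):=\Hh(i\mid\ell,\sigma(L))$. Then $m(R)=\Hh(i,\ell)-\Hh(\ell)\gtrsim\frac12$. Let $L_0$ be the largest $L>1$ with $m(L)-m(L/\Delta)\ge\eps^2$, or $1$ if there is none. There are $O(1/\eps)$ scales, so $m(L_0)\gtrsim\frac12$. We call
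\[
\lambda:=\tau(L_0,1)
\]
the \defn{segment} of the incidence. It is a function of $(\ell,\sigma(L_0))$. Hence $\Hh(i\mid\lambda)\gtrsim\frac12$, and if $L_0>1$, then
\[
\Hh(\sigma(L_0/\Delta)\mid\lambda)\;\ge\;\Hh(\sigma(L_0/\Delta)\mid\ell,\sigma(L_0))\;=\;m(L_0)-m(L_0/\Delta)\;\ge\;\eps^2 .
\]

Let $i'$ be the item of a second incidence with the same segment, independent of the first given $\lambda$. Every line of $\lambda$ is within distance $4$ of both anchors. If $L_0>1$, then by $(\ast)$,
\begin{equation}\label{eq:apart}
|x_i-x_{i'}|\ge L_0/\Delta\quad\text{with probability }1-o(1).
\end{equation}
So $(i,i')$ fixes $\lambda$. This is also true if $L_0=1$, since then $i$ alone fixes $\lambda$. Together with Lemma~\ref{lem:unselected},
\[
2\Hh(i)\;\ge\;\Hh(i,i')\;\gtrsim\;\Hh(\lambda,i,i')\;=\;\Hh(\lambda)+2\Hh(i\mid\lambda)\;\gtrsim\;\Hh(i)+1 .
\]
Since $\Hh(i)\lesssim1$, every step is tight. That is,
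\begin{equation}\label{eq:plane}
\Hh(i)\approx\Hh(\lambda)\approx1,\qquad\Hh(i\mid\lambda)\approx\Hh(\lambda\mid i)\approx\tfrac12,\qquad\MI(i;i')\approx0 .
\end{equation}

\emph{Choosing the height.} For $1/L_0\le\varphi\le1$, the interval $\theta(\varphi)$ is a function of $\lambda$. Let $m'(\varphi):=\Hh(\lambda\mid i,\theta(\varphi))$. Note that $i$ and $\theta(Y/L)$ leave only $O(1)$ possibilities for $\tau(L,Y)$. Thus $m'(1/L_0)\approx0$, while $m'(1)\approx\frac12$. It follows that $L_0>1$, and that there is a largest $\varphi_0>1/L_0$ with
\begin{equation}\label{eq:jump}
\Hh(\theta(\varphi_0/\Delta)\mid i,\theta(\varphi_0))=m'(\varphi_0)-m'(\varphi_0/\Delta)\ge\eps^2 .
\end{equation}
By its maximality, $\Hh(\theta(\varphi_0)\mid i)=m'(1)-m'(\varphi_0)\lesssim0$.

Let $Y_0:=\varphi_0L_0$ and $Z:=\tau(L_0,Y_0)$. Then $\Hh(Z\mid i)\lesssim0$. Since $Z$ is a function of $\lambda$, also $\Hh(Z\mid i')\lesssim0$. So
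\[
\Hh(Z)\le\MI(i;i')+\Hh(Z\mid i)+\Hh(Z\mid i')\lesssim0 .
\]
For small $\eps$, Lemma~\ref{lem:unselected} shows that $Z$ is not moderate. Writing $Y_0=n^D$, we have
\begin{equation}\label{eq:D}
\tfrac12+\kappa<D\le C+1 .
\end{equation}

\emph{Restricting to one tile.} We now condition on one value of $Z$. Every tuple $V$ of basic variables stays flat, because $(V,Z)$ was flat, and its entropy becomes $\Hh(V\mid Z)+o(1)\approx\Hh(V)$. The distribution given $\lambda$ does not change. Therefore~\eqref{eq:apart} and~\eqref{eq:plane} still hold, and every thin tile still has entropy $\gtrsim1$. The left-hand side of~\eqref{eq:jump} changes by $o(1)$, since $(i,\theta(\varphi_0))$ left only $O(1)$ possibilities for $Z$.

We work in the local coordinates~\eqref{eq:local} of $Z$. A segment is now a dyadic square of pairs $(A,B)$ of side $n^{-D}$, and the anchor of an incidence is within distance $2n^{-D}$ of its line. Let $\gamma:=\log_n\Delta$. A \defn{depth} is a multiple of $\gamma$ in $[0,D]$. For depths $\alpha,\beta$, let
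\[
\sigma_\alpha:=\sigma(L_0n^{-\alpha}),\qquad\theta_\beta:=\theta(\varphi_0n^{-\beta}),\qquad
\tau_{\alpha,\beta}:=\tau(L_0n^{-\alpha},Y_0n^{-\alpha-\beta})\quad(\alpha+\beta\le D).
\]
So $\tau_{\alpha,\beta}$ gives the $u$-coordinate of the anchor to within $n^{-\alpha}$, the slope to within $n^{-\beta}$, and the height of the line at the left end of $\sigma_\alpha$ to within $n^{-\alpha-\beta}$. It is thin if $\alpha+\beta=D$. Let $p_\alpha$ be the dyadic square of side $n^{-\alpha}$ that contains the anchor, and let $\lambda_\beta:=\tau_{0,\beta}$ be the dyadic square of side $n^{-\beta}$ that contains $\lambda$.

Let $p'_\alpha$ be the square of $i'$. Let $\lambda'$ be the segment of another incidence with the item $i$, independent of the first given $i$. We use the following geometric facts.
\begin{enumerate}[label=(G\arabic*)]
\item $(\lambda,\sigma_\alpha)$ fixes $p_\alpha$ and $\tau_{\alpha,\beta}$. Likewise, $(i,\theta_\beta)$ fixes $\lambda_\beta$ and $\tau_{\alpha,\beta}$.
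\item $\tau_{\alpha,\beta}$ fixes $p_\alpha$ and $\lambda_\beta$, and $p_D$ fixes $\tau_{D,0}$.
\item $(p_\alpha,p'_\alpha)$ fixes $\lambda_\alpha$, and $(\tau_{\alpha,\beta},i')$ fixes $\lambda_{\alpha+\beta}$.
\item $(\lambda_\alpha,\lambda'_\alpha)$ fixes $p_\alpha$.
\end{enumerate}
Facts (G1) and (G2) follow directly from the definitions, with $O(1)$ possibilities each. In (G3), we know the height of the line, to the required accuracy, at two values of $u$ that are $\Omega(1/\Delta)$ apart by~\eqref{eq:apart}. This determines $A$ and $B$ to within $O(\Delta)$ times that accuracy. In (G4), the two slopes differ by at least $1/\Delta$ with probability $1-o(1)$, by~\eqref{eq:jump} and $(\ast)$, so the anchor is determined to within $O(\Delta n^{-\alpha})$. These two arguments assume $\alpha\ge2\gamma$. For smaller $\alpha$, the squares $p_\alpha$ and $\lambda_\alpha$ have only $\Delta^{O(1)}$ values and $\lambda_\beta$ fixes $\lambda_{\alpha+\beta}$, so there is nothing to prove.

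By (G2), $\Hh(p_D)\gtrsim\Hh(\tau_{D,0})\gtrsim1$, so
\begin{equation}\label{eq:distinct}
\Hh(i\mid p_D)\approx0 .
\end{equation}
With (G4), this gives $\Hh(\lambda,\lambda')\gtrsim\Hh(i,\lambda,\lambda')=\Hh(i)+2\Hh(\lambda\mid i)\approx2$, and therefore
\begin{equation}\label{eq:dual}
\MI(\lambda;\lambda')\approx0 .
\end{equation}
Equations~\eqref{eq:plane} and~\eqref{eq:dual} are the entropic versions of the axioms that two points lie on a line and that two lines meet in a point.

\subsection{The branching function}\label{sec:branching}

We measure how the points on a segment, and the segments through a point, spread out with the depth. Let
\[
a(\alpha):=\Hh(\sigma_\alpha\mid\lambda)\approx\Hh(p_\alpha\mid\lambda),\qquad
b(\beta):=\Hh(\theta_\beta\mid i)\approx\Hh(\lambda_\beta\mid i),
\]
where the approximations are by (G1). The function $a$ is nondecreasing, $a(0)=0$, and $a(\alpha+\gamma)\le a(\alpha)+\gamma$. By~\eqref{eq:plane} and~\eqref{eq:distinct}, $a(D)\approx\frac12$.

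\begin{lemma}\label{lem:selfdual}
For every depth $\alpha$, we have $b(\alpha)\approx a(\alpha)$ and $\Hh(p_\alpha)\approx\Hh(\lambda_\alpha)\approx2a(\alpha)$.
\end{lemma}

\begin{proof}
By (G3), and since $i$ and $i'$ are independent given $\lambda$,
\[
\Hh(p_\alpha)\ge\Hh(p_\alpha\mid i')\gtrsim\Hh(\lambda_\alpha,p_\alpha\mid i')\ge\Hh(\lambda_\alpha\mid i')+\Hh(p_\alpha\mid\lambda)\approx b(\alpha)+a(\alpha).
\]
For an upper bound, start from $i$ and its two segments $\lambda,\lambda'$. Then draw an item $j$ given $\lambda$, and independently an item $j'$ given $\lambda'$. The items $j,j'$ are independent given $i$, so $\MI(i;j,j')\le\MI(i;j)+\MI(i;j')\approx0$ by~\eqref{eq:plane}. Hence, by (G4),
\[
\Hh(p_\alpha)\lesssim\Hh(p_\alpha\mid j,j')\lesssim\Hh(\lambda_\alpha\mid j)+\Hh(\lambda'_\alpha\mid j')\approx2b(\alpha).
\]
So $a(\alpha)+b(\alpha)\lesssim\Hh(p_\alpha)\lesssim2b(\alpha)$. Now exchange items with segments, (G3) with (G4), and $\MI(i;i')\approx0$ with~\eqref{eq:dual}. The same two calculations give $a(\alpha)+b(\alpha)\lesssim\Hh(\lambda_\alpha)\lesssim2a(\alpha)$. The two chains together prove the lemma.
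\end{proof}

\begin{lemma}\label{lem:tileentropy}
For depths with $\alpha+\beta\le D$,
\begin{enumerate}[label=(\alph*),nosep]
\item $a(\alpha)+a(D-\alpha)\gtrsim\frac12$, and
\item $\Hh(i\mid\tau_{\alpha,\beta})\lesssim1-a(\alpha)-a(\alpha+\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tau:=\tau_{\alpha,\beta}$, and split $\Hh(\tau)=\MI(\tau;i')+\Hh(\tau\mid i')$. By (G1), (G2), and Lemma~\ref{lem:selfdual},
\[
a(\beta)\approx\Hh(\lambda_\beta)-\Hh(\lambda_\beta\mid i')\lesssim\MI(\tau;i')\lesssim\MI(i,\theta_\beta;i')\le\MI(i;i')+\Hh(\theta_\beta\mid i)\approx a(\beta).
\]
So $\MI(\tau;i')\approx a(\beta)$.

(a) By (G1), $\Hh(\tau\mid i')\lesssim\Hh(\lambda\mid i')+\Hh(\sigma_\alpha\mid\lambda)\approx\frac12+a(\alpha)$. For $\beta=D-\alpha$, the tile $\tau$ is thin, so $1\lesssim\Hh(\tau)\lesssim a(D-\alpha)+\frac12+a(\alpha)$.

(b) By (G2) and (G3),
\[
\Hh(\tau\mid i')\gtrsim\Hh(\lambda_{\alpha+\beta},p_\alpha\mid i')\ge\Hh(\lambda_{\alpha+\beta}\mid i')+\Hh(p_\alpha\mid\lambda)\approx a(\alpha+\beta)+a(\alpha).
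\]
So $\Hh(\tau)\gtrsim a(\beta)+a(\alpha+\beta)+a(\alpha)$. By (G1), $\Hh(\tau\mid i)\lesssim a(\beta)$. Now use $\Hh(i\mid\tau)=\Hh(i)+\Hh(\tau\mid i)-\Hh(\tau)$.
\end{proof}

The next lemma prevents the branching from being hidden at intermediate depths, where Theorem~\ref{thm:os} would not see it.

\begin{lemma}\label{lem:subadd}
For depths with $\beta_1+\beta_2\le D$, we have $a(\beta_1+\beta_2)\lesssim a(\beta_1)+a(\beta_2)$.
\end{lemma}

\begin{proof}
Call a depth $\alpha<D$ \emph{active} if $a(\alpha+\gamma)-a(\alpha)\ge\eps^2$. The increments of $a$ at all the inactive depths add up to $O(\eps)$.

\emph{Two nearby points.} Let $\alpha$ be active and $\beta\le D-\alpha$. Draw a second incidence, with item $j$, that has the same $(\lambda,\sigma_\alpha)$ as the first and is independent of it given this pair. By $(\ast)$, with probability $1-o(1)$ the $u$-coordinates of the two anchors differ by at least $n^{-\alpha}/\Delta$. Both are within $O(n^{-D})$ of $\ell$, so $(i,j)$ fixes $\theta_{D-\alpha}$. Hence
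\[
\Hh(j\mid i,\theta_\beta)\gtrsim\Hh(\theta_{D-\alpha}\mid i,\theta_\beta)+\Hh(j\mid i,\lambda)\approx\big(a(D-\alpha)-a(\beta)\big)+\big(\tfrac12-a(\alpha)\big).
\]
On the other hand, the second incidence has the same $\sigma_\alpha$ and $\theta_\beta$ as the first, and its line is within $O(n^{-D})$ of the anchor of $i$. So $(i,\theta_\beta)$ fixes its tile $\tau_{\alpha,\beta}$, and Lemma~\ref{lem:tileentropy}(b) gives $\Hh(j\mid i,\theta_\beta)\lesssim1-a(\alpha)-a(\alpha+\beta)$. Comparing the two bounds,
\begin{equation}\label{eq:active}
a(D-\alpha)\;\lesssim\;a(\beta)+\tfrac12-a(\alpha+\beta)\qquad\text{for active $\alpha$ and $\beta\le D-\alpha$.}
\end{equation}

\emph{Symmetry.} We claim that
\begin{equation}\label{eq:symmetry}
a(\alpha)+a(D-\alpha)\approx\tfrac12\qquad\text{for every depth }\alpha .
\end{equation}
The lower bound is Lemma~\ref{lem:tileentropy}(a). If no depth up to $\alpha$ is active, then $a(\alpha)\approx0$, and the upper bound is clear. Otherwise, let $\alpha'\le\alpha$ be the largest such active depth. Then $a(\alpha)\lesssim a(\alpha')$ and $a(D-\alpha)\le a(D-\alpha')$, and we apply~\eqref{eq:active} to $\alpha'$ with $\beta=0$.

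\emph{Subadditivity.} Let $\alpha:=D-\beta_1-\beta_2$, and now let $\alpha'$ be the least active depth that is at least $\alpha$, or $D$ if there is none. Then $a(\alpha')\approx a(\alpha)$, so $a(\beta_1+\beta_2)\approx a(D-\alpha')$ by~\eqref{eq:symmetry}. If $D-\alpha'\le\beta_2$, we are done. Otherwise $\alpha'$ is active, and $\beta:=D-\alpha'-\beta_2$ lies in $[0,\beta_1]$. By~\eqref{eq:active} and~\eqref{eq:symmetry},
\[
a(D-\alpha')\lesssim a(\beta)+\tfrac12-a(D-\beta_2)\lesssim a(\beta_1)+a(\beta_2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

\emph{The dimension.} Let $s$ be the minimum of $a(\alpha)/\alpha$ over the depths $\alpha\ge D/2$, and let $\alpha_*$ attain it. By~\eqref{eq:D}, $s\le a(D)/D\lesssim1/(1+2\kappa)$. By~\eqref{eq:symmetry}, $a(\alpha_*)\gtrsim\frac14$, so $s\gtrsim1/(4C+4)$. For small $\eps$, therefore,
\begin{equation}\label{eq:range}
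\frac1{5C+5}\;\le\;s\;\le\;\frac1{1+\kappa}.
\end{equation}
For any depth $\alpha>0$, let $k:=\lfloor D/\alpha\rfloor$, so that $k\alpha\ge D/2$. Applying Lemma~\ref{lem:subadd} $k-1$ times gives $sk\alpha\le a(k\alpha)\le k\,(a(\alpha)+O(\eps))$. Thus
\begin{equation}\label{eq:frostman}
a(\alpha)\gtrsim s\alpha\quad\text{for every depth }\alpha,\qquad\text{and}\qquad a(\alpha_*)=s\alpha_* .
\end{equation}

\emph{The configuration.} Let $\rho:=n^{-\alpha_*}$. Since $\alpha_*\ge\frac14$, we have $n^{O(\eps)}=\rho^{-O(\eps)}$. Let $\cP$ be the set of values of $p_{\alpha_*}$ inside one of the at most four values of $p_0$. After a vertical translation by an integer, it lies in $[0,1)^2$. Let $\cT_0$ be the set of values of $\lambda_{\alpha_*}$. For each $p\in\cP$, pick an item that occurs with $p_{\alpha_*}=p$, and let $\cT_0(p)$ be the set of values of $\lambda_{\alpha_*}$ that occur with this item. Flatness, Lemma~\ref{lem:selfdual}, and~\eqref{eq:frostman} give the following, for every depth $\alpha\le\alpha_*$.
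\begin{itemize}[nosep]
\item $|\cT_0|=n^{\Hh(\lambda_{\alpha_*})+o(1)}\le\rho^{-2s-O(\eps)}$.
\item A dyadic square of side $n^{-\alpha}$ contains at most a fraction $n^{-\Hh(p_\alpha)+o(1)}\le n^{-2s\alpha+O(\eps)}$ of $\cP$.
\item A dyadic square of side $n^{-\alpha}$ contains at most a fraction $n^{-\Hh(\lambda_\alpha\mid i)+o(1)}\le n^{-s\alpha+O(\eps)}$ of $\cT_0(p)$.
\end{itemize}
Every dyadic scale in $[\rho,1]$ is within a factor $\Delta$ of some $n^{-\alpha}$. So $\cP$ is $(2s,\rho^{-O(\eps)})$-spread, and each $\cT_0(p)$ is $(s,\rho^{-O(\eps)})$-spread.

The tube of each square in $\cT_0(p)$ passes within distance $2\rho$ of the anchor that we picked in $p$. Shifting the square in the $B$-direction by $j\rho$, for some integer $|j|\le2$, makes its tube meet $p$. Let $\cT$ consist of all five shifts of the squares in $\cT_0$. This changes the bounds above by constant factors only.

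\emph{The contradiction.} Let $\eta>0$ be the constant of Theorem~\ref{thm:os} for the interval~\eqref{eq:range}. It depends only on $C$. If $\eps$ is small enough in terms of $C$, then the theorem applies and gives $|\cT|\ge\rho^{-2s-\eta}$, whereas $|\cT|\le\rho^{-2s-O(\eps)}<\rho^{-2s-\eta}$.\qed

\begin{remark}[comparison with related techniques]
Choosing $L_0$ and $\varphi_0$ is a version of the two-ends reduction of Wolff~\cite{Wol95}. Branching functions of uniform sets are a standard tool in this area~\cite{OS23}, and Cohen, Pohoata, and Zakharov~\cite{CPZ25} study a multiparameter branching function for point--line pairs that is similar to our $\Hh(\tau_{\alpha,\beta})$. What is new here is that the non-concentration hypotheses of Theorem~\ref{thm:os} are derived, for an arbitrary instance, from the failure of a data structure.
\end{remark}

\section{Triangles, and the trade-off}\label{sec:triangles}

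The remaining steps are standard.

\begin{lemma}\label{lem:half}
For every $\nu\ge1$ there is an $\eps'>0$ such that the halfplane sums of any $n$ points with integer coordinates of absolute value at most $n^\nu$ have an $\big(O(n^{1-\eps'}),\,O(n^{1/2-\eps'})\big)$-scheme.
\end{lemma}

\begin{proof}
Take $C$ from Lemma~\ref{lem:reduction}, and then $\eps$ small enough for Theorem~\ref{thm:stab}. Over all the instances, we store $O(n^{1-\eps}\log^4n)$ values, and a query combines $O(n^{1/2-\eps}\log^3n)$ stored values and prefix sums. We also store every $\lceil n^{\eps/2}\rceil$-th prefix sum, so that any prefix sum is a sum of $O(n^{\eps/2})$ stored values and weights. So $\eps':=\eps/3$ works.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:tradeoff}]
For Theorem~\ref{thm:main}, let $k:=n$. For Theorem~\ref{thm:tradeoff}, let $k:=\lceil n^2/m\rceil$, so that $n^\delta\le k\le n$. As in Lemma~\ref{lem:reduction}, we may assume that the $x$-coordinates are distinct. Sort the points by $x$, and call the points whose ranks form a dyadic interval a \emph{block}.

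Clip the query triangle to a box around $P$, and cut it by vertical lines into $O(1)$ trapezoids. The sum over a trapezoid is the difference of two halfplane sums over an interval of ranks, and such an interval is a union of $O(\log n)$ blocks. So it suffices to answer halfplane queries on blocks. Let $\eps'\le0.1$ be a constant for which Lemma~\ref{lem:half} applies to all sets of at least $k^{0.4}$ points with our bound on the coordinates. It depends only on $\nu$, and on $\delta$ in Theorem~\ref{thm:tradeoff}. Consider a block of $b$ points.
\begin{itemize}
\item If $b<k^{0.4}$, we store nothing, and add up the weights directly.
\item If $k^{0.4}\le b\le k$, we use Lemma~\ref{lem:half}. Over all such blocks, the storage is $O(nk^{-0.4\eps'}\log n)$.
\item If $b>k$, we pass to the dual plane. By the cutting lemma~\cite{CF90}, it can be divided into $O((b/k)^2)$ triangles, the interior of each of which is crossed by at most $k$ of the $b$ dual lines. A query line can be perturbed so that its dual point is in one of these interiors. For each triangle, we store the total weight of the dual lines above it and the total weight of those below it. We apply Lemma~\ref{lem:half} to the remaining points, padded to $k$ points with weight zero. This takes storage $O(b^2/k)$ per block, and $O(n^2/k)$ over all such blocks.
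\end{itemize}
The query cost is $O(k^{1/2-\eps'}\log n)$. For $k=n$, the third case does not occur, and we get Theorem~\ref{thm:main}. In general, the storage is $O(n+n^2/k)=O(m)$, and we get Theorem~\ref{thm:tradeoff}. Finally, the coefficients are obtained from those of Theorem~\ref{thm:hankel} by taking signed sums of $n^{O(1)}$ terms, so they have absolute value $n^{O(1)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For integer points of polynomial size, the exponent $\frac12$ in planar range searching comes from the ban on subtraction. We highlight a few questions that this raises.

\paragraph{Algorithms.}
Can halfplane range counting be done on a word RAM with near-linear space and $O(n^{1/2-\eps})$ query time? The obstacle is already present for random points. A query must correct for the points that lie very close to its line. There are only about $n^{1/2-\eps}$ of them, but we do not know how to list them that quickly. A similar listing problem stands in the way of using these ideas to solve Hopcroft's problem in $O(n^{4/3-\eps})$ time.

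\paragraph{Geometry.}
We use the bound on the coordinates to limit the number of scales, and to keep the dimension $s$ in~\eqref{eq:range} away from $0$. Does Theorem~\ref{thm:main} hold for arbitrary real points, with an absolute constant $\eps$? In higher dimensions, the identity in Lemma~\ref{lem:tiles}(b) still turns halfspaces into translates of a paraboloid, but an analog of Theorem~\ref{thm:cover} is missing.

\paragraph{The true exponent.}
Theorem~\ref{thm:main} implies that, for the point sets it covers, the $0/1$ matrix of triangles against points has rank $O(n^{1-\eps})$ after changing $O(n^{1/2-\eps})$ entries per row. How few changes suffice? We do not know the answer even for the $\sqrt n\times\sqrt n$ grid.

\end{document}
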